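# Role Hierarchies, Inverses, and the Limits of Learning the CLASSIC Description Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen and Hirsh's pac-learnability theorem for C-CLASSIC treats roles as unrelated, although CLASSIC2 also provides role hierarchies and inverse roles. We show that, with size measured by written length, the theorem extends to neither feature unless NP = RP. This holds for every fixed set of role axioms that does more than declare synonyms. If one-way functions exist, no efficiently evaluable hypothesis language helps. With one pair of inverse roles, the constructor ALL alone is at least as hard to learn as Boolean formulas.

We then determine the exponential cost of learning AND/ALL descriptions of depth $d$, when each hierarchy has a top role and inverses are declared for whole hierarchies. If the largest family of related roles has $\beta$ members, time $\beta^d$ times a polynomial suffices, however many families there are. Under the randomized Strong Exponential Time Hypothesis, no learner that outputs descriptions achieves a smaller base.

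## 1 INTRODUCTION

The description logic CLASSIC2 has three features that lie outside the learnability analysis of Cohen and Hirsh [1994]: the SAME-AS constructor, role hierarchies, and inverse roles. The first is known to make learning hard [Cohen and Hirsh, 1992]. The other two look harmless. They record such facts as "every mother is a parent" and "child is the inverse of parent."

In this paper we show that either fact is enough to make learning hard. Section 3 proves this for every nontrivial set of role axioms, under standard assumptions. Section 4 shows that the difficulty persists when only AND and ALL are allowed, although subsumption is then tractable. Hierarchies make this language equivalent, for prediction, to depth-three circuits. An inverse pair makes it equivalent to a class of planar branching programs.

Section 5 asks how much can be saved by bounding the nesting of ALL, and gives matching bounds for a broad class of role axioms. For instance, $k$ inverse pairs give $(2k)^d$ role chains of length $d$, but the cost of learning AND/ALL descriptions grows only as $2^d$. Under the randomized Strong Exponential Time Hypothesis, the base 2 is optimal for every $k\ge1$ among learners that output descriptions. Section 6 shows that membership queries remove this cost.

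## 2 BACKGROUND

### 2.1 DESCRIPTION LOGICS WITH ROLE AXIOMS

C-CLASSIC descriptions are built from primitives, THING and NOTHING with AND, ALL, AT-LEAST, AT-MOST, FILLS, ONE-OF, MIN and MAX. We use the semantics of Cohen and Hirsh [1994].

A *role box* $R$ is a finite set of axioms $a\sqsubseteq b$ and *inverse axioms* $a^-\sqsubseteq b$. Here $a,b$ are roles, and $a^-$ denotes the converse of $a$. Declaring $\bar r$ to be the inverse of $r$ means adding $r^-\sqsubseteq\bar r$ and $\bar r^{\,-}\sqsubseteq r$. The role box is fixed and known to the learner. The infinitely many roles that it does not mention are *free*.

Let $\le$ be the least preorder on roles and their converses that contains $R$ and is preserved by taking converses of both sides. We call $R$ *trivial* if it has no inverse axiom and $\le$ is symmetric. A trivial role box only declares synonyms.

C-CLASSIC($R$) is C-CLASSIC with subsumption taken over the interpretations that satisfy $R$. Its sublanguage $\mathcal{FL}_0(R)$ uses only primitives, THING, AND and ALL. The *size* of a description is its written length. We do not use the size of a normal form, since propagating restrictions through a hierarchy can enlarge a description exponentially.

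For a word of roles $w=a_1\cdots a_m$, we write $\forall w.C$ for (ALL $a_1$ … (ALL $a_m$ $C$)). A *chain* is a description $\forall w.p$ with $p$ primitive. Distributing ALL over AND splits a description into *factors* $\forall w.X$, where $X$ contains neither constructor. An $\mathcal{FL}_0$ description is thus a conjunction of chains. Its *depth* is the greatest length of their words.

### 2.2 REASONING WITH ROLE AXIOMS

View $w=a_1\cdots a_m$ as a path with vertices $0,\dots,m$. A letter $b$ may cross edge $i$ forward if $a_i\le b$, and backward if $a_i^-\le b$. We say that $u$ *folds onto* $w$, written $u\rightsquigarrow w$, if the letters of $u$ can be read along a walk from $0$ to $m$. We then call $w$ an *image* of $u$. The next lemma adapts the folding criterion for two-way path queries [Calvanese *et al.*, 2003].

**Lemma 1** *The chain $\forall w.p$ subsumes an $\mathcal{FL}_0(R)$ description $D$ iff $D$ has a factor $\forall u.p$ with $u\rightsquigarrow w$.*

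**Proof:** If $u\rightsquigarrow w$, then in any model of $R$ the ends of a $w$-path are also joined by a $u$-path. This gives one direction.

For the other, interpret each role on the path of $w$ by the steps that it may take. This satisfies $R$. Let $p$ fail only at $m$, and let all other primitives hold everywhere. Then $\forall w.p$ fails at $0$. If it subsumes $D$, some factor of $D$ fails at $0$ too, and that factor must be $\forall u.p$ with $u\rightsquigarrow w$. ■

It follows that folding is transitive. It also follows that subsumption in $\mathcal{FL}_0(R)$ takes polynomial time, since folding is a reachability problem on pairs of positions.

**Lemma 2**

*(a) Let $f$ be a free role that occurs in none of $u_1,\dots,u_M$. Then $u_1f\cdots u_Mf\rightsquigarrow w$ iff $w=w_1f\cdots w_Mf$ with $u_i\rightsquigarrow w_i$ for all $i$.*

*(b) If $R$ is nontrivial, there are words $h,\ell$ over its roles with $h\rightsquigarrow\ell$ but not $\ell\rightsquigarrow h$.*

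**Proof:** (a) The letter $f$ crosses only $f$-edges. These can be crossed only by $f$, and only forward, so each is crossed exactly once.

(b) If $R$ has an axiom $s^-\sqsubseteq r$, take $h=srs$ and $\ell=s$. Otherwise there are roles with $s\le r$ and $r\not\le s$, and we take $h=r$ and $\ell=s$. ■

### 2.3 PAC-LEARNABILITY

We follow the model of Cohen and Hirsh. An example is a description, labeled positive iff the target subsumes it. Targets have size at most $n_t$. Examples have size at most $n_e$ and come from an arbitrary distribution.

A language is *pac-learnable* if some algorithm, in time polynomial in $n_t,n_e,1/\epsilon,1/\delta$, outputs a description in the language that has error at most $\epsilon$ with probability at least $1-\delta$. It is *pac-predictable* if the same can be done with arbitrary hypotheses that can be evaluated in polynomial time.

One learning problem *reduces* to another if, given the size bounds, examples and targets can be translated separately so that labels are preserved. Examples must be translated in polynomial time, and targets with polynomial growth. Predictability of the second problem then implies predictability of the first [Pitt and Warmuth, 1990].

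We use two known results:

- Boolean circuits are not pac-predictable if one-way functions exist [Goldreich *et al.*, 1986; Håstad *et al.*, 1999].
- Boolean formulas are not pac-predictable if factoring Blum integers is hard [Kearns and Valiant, 1994].

The randomized Strong Exponential Time Hypothesis, or SETH [Impagliazzo and Paturi, 2001], implies that for no $c<1$ can satisfiability of an $n$-variable CNF formula $\varphi$ be decided in randomized time $2^{cn}\,\mathrm{poly}(|\varphi|)$.

### 2.4 RELEVANT PREVIOUS RESULTS

Theorem 1 of Cohen and Hirsh [1994] derives hardness of learning from hardness of subsumption. That argument is unavailable here, because the labels in all our constructions can be computed in polynomial time.

Other lower bounds concern existential languages [Haussler, 1989; Kietz, 1993]. Cohen [1996] proved cryptographic hardness for path queries. Ten Cate *et al.* [2024] proved that path queries are not pac-learnable even on tree-shaped databases, unless NP = RP. Our Lemma 3 belongs to the same tradition of reductions from satisfiability, but it must also waste almost no depth.

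On the positive side, CLASSIC is learnable with membership and equivalence queries [Frazier and Pitt, 1996]. There are also query algorithms for existential concepts with inverse roles and role inclusions [Funk *et al.*, 2022].

Three of our tools come from the combinatorics of paths:

- The zigzag encoding of sets in Theorem 3 is used by Bulín *et al.* [2015].
- Lemma 4 is a version of uniqueness theorems of Aslam and Rivest [1990], Polák [2001] and Pratt-Hartmann [2022].
- Lemma 6 is the discrete mountain-climbing theorem [Häggkvist *et al.*, 1988; Goodman *et al.*, 1989].

We prove each in the form that we need.

## 3 ROLE AXIOMS MAKE C-CLASSIC HARD TO LEARN

Suppose that `mother` $\sqsubseteq$ `parent`. The single chain $\forall\,\mathtt{parent}^d.p$ then implies $2^d$ chains, so the consequences shared by the positive examples can no longer be listed efficiently. The following theorem shows that the obstacle is not peculiar to learners based on least common subsumers.

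**Theorem 1** *Let $R$ be any nontrivial role box.*

*(a) Neither C-CLASSIC($R$) nor $\mathcal{FL}_0(R)$ is pac-learnable unless NP = RP.*

*(b) Boolean circuits reduce to C-CLASSIC($R$). Hence it is not pac-predictable if one-way functions exist.*

*Both parts hold even if the target is a single chain.*

**Proof of (a):** Define a *code* to be a set $V$ of $2^q$ words, $q\ge1$, that are all images of one word $u_*$ and none of which folds onto another. Let $b$ be the greatest length of a word in $V$. We begin with a lemma that will be used again in Section 5.

**Lemma 3** *Fix a code. From a CNF formula $\varphi$ with $n$ variables, one can construct in polynomial time a set of labeled $\mathcal{FL}_0$ examples with these properties.*

1. *If $\varphi$ is satisfiable, a chain of depth at most $(b+1)\lceil n/q\rceil$ is consistent with the examples.*
2. *From any consistent C-CLASSIC($R$) description $H$, a satisfying assignment can be computed in time $|H|\,\mathrm{poly}(|\varphi|)$.*

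**Proof:** We may assume that $\varphi$ has a clause. Divide the variables into $M=\lceil n/q\rceil$ blocks of size $q$, padding the last. Identify the assignments to a block with the words of $V$. Choose a free role $g$ absent from $u_*$, and put

$$A(i,z)=\forall\,(u_*g)^{i-1}\,zg\,(u_*g)^{M-i}.\,p .$$

Call an image of $u_*$ *stray* if it folds onto no word of $V$. There are finitely many images, since each is no longer than $u_*$ and uses only roles from $u_*$ or $R$. The examples are as follows.

- For each clause there is a positive example. It is the conjunction of all $A(i,v)$ such that assigning $v\in V$ to block $i$ satisfies the clause.
- There is one negative example. It is the conjunction of all $A(i,z)$ with $z$ stray.

If $(v_1,\dots,v_M)$ satisfies $\varphi$, then $\forall v_1g\cdots v_Mg.p$ is consistent by Lemmas 1 and 2(a).

Now let $H$ be consistent. Some factor $\forall w.X$ of $H$ subsumes all positive examples but not the negative one. We claim that $X$ is a primitive. Otherwise the factor mentions no primitive. In any model we can make all primitives true everywhere, which makes the positive examples true everywhere and does not affect the factor. The factor would therefore be equivalent to THING, a contradiction.

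By Lemmas 1 and 2(a), $X=p$ and $w=w_1g\cdots w_Mg$, where each $w_i$ is an image of $u_*$. No $w_i$ is stray, since otherwise the factor would subsume the negative example. Choose any $v_i\in V$ with $w_i\rightsquigarrow v_i$.

The example for each clause has a factor $A(i,v)$ with $v\rightsquigarrow w_i\rightsquigarrow v_i$, which forces $v=v_i$. Thus $(v_1,\dots,v_M)$ satisfies $\varphi$. To find it, try this decoding on each factor of $H$ whose word has length at most $M(|u_*|+1)$. ■

By Lemma 2, $\{hf\ell,\ \ell fh\}$ is a code, with $u_*=hfh$ and $f$ free. We finish with the argument of Pitt and Valiant [1988]. Run the learner on the uniform distribution over the examples of Lemma 3, with $\delta=1/3$ and with $\epsilon$ below the probability of one example. Stop it at its time bound, and accept iff decoding yields a satisfying assignment. A polynomial-time learner would put satisfiability in RP.

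**Proof of (b):** Encode the target circuit $C$ as a bit string followed by its complement, $n$ bits in all. Given an input $\xi$, fix $\xi$ in a universal circuit and push the negations to the inputs. This gives a monotone circuit $G_\xi$ whose value on the encoding of $C$ is $C(\xi)$.

Number its nodes topologically, with inputs $1,\dots,n$, gates $n+1,\dots,N$, and output $N$. Here $N$ depends only on the size bounds. Describe the gates by rules $B\to j$ with $B\subseteq\{1,\dots,j-1\}$. Gate $j$ is true iff it has a rule $B\to j$ in which all nodes of $B$ are true.

The target description will hold the input bits, and the example will hold the rules. There are two cases.

*Case 1: $R$ has no inverse axiom.* Choose $s\le r$ with $r\not\le s$. The target is $\forall w.p$, where $w$ has length $N$, with $s$ at the true inputs and $r$ elsewhere. Let $u(B,j)$ have length $j-1$, with $s$ at the positions in $B$ and $r$ elsewhere. The example $D$ is the conjunction of $\forall u(\{N\},N+1).p$ and, for each rule $B\to j$,

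$$\forall u(B,j).\ (\text{AND}\ (\text{AT-LEAST}\ 1\ s)\ (\text{AT-MOST}\ 1\ r)).$$

Consider a $w$-path that starts at an instance of $D$. We show by induction that edge $j$ belongs to $s$ whenever node $j$ is true. This is immediate for inputs. If gate $j$ is true by the rule $B\to j$, then $u(B,j)$ leads to vertex $j-1$. That vertex has an $s$-filler and at most one $r$-filler, so the $s$-filler is vertex $j$. If $N$ is true, it follows that $p$ holds at the end of the path. Hence the target subsumes $D$.

If $N$ is false, take the path with $s$ at the true nodes and $r$ at the false ones. Interpret roles as in Lemma 1, and let $p$ be empty. The word $u(B,j)$ can be followed from $0$ only if all of $B$ is true, and it then ends at $j-1$. So $D$ holds at $0$, while the target fails there.

*Case 2: $R$ has an axiom $s^-\sqsubseteq r$.* Let $f$ be free. The target is $\forall w.p$ with $w=w_1f\cdots w_Nf$. The block $w_i$ is $s$ for a true input, $srs$ for a false input, and empty for a gate. Let $u(B,j)=u_1f\cdots u_{j-1}f$, with $u_i$ given by the following table.

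| | $i\in B$ | $i\notin B$ |
|---|---|---|
| $i$ an input | $s$ | $srs$ |
| $i$ a gate | $sr$ | empty |

The example $D$ is the conjunction of $\forall u(\{N\},N+1).p$ and, for each rule $B\to j$, the description $\forall u(B,j).(\text{AT-LEAST}\ 1\ s)$.

Consider a $w$-path from an instance of $D$, and let $v_j$ be the vertex just after its $(j-1)$st $f$-edge. We show by induction that $v_j$ has an $s$-filler for every true gate $j$. The word $srs$ can cross either kind of input block, and $s$ can cross the block of a true input. At an earlier true gate, $sr$ can visit the filler and return. So if all of $B$ is true, $u(B,j)$ leads to $v_j$, which completes the induction. If $N$ is true, the same reasoning shows that $p$ holds at the end.

If $N$ is false, take the path of $w$ and attach an $s$-edge from $v_j$ to a new leaf for each true gate $j$. Interpret roles as in Lemma 1, and let $p$ be empty. Since $f$-edges are crossed only forward, $u(B,j)$ can lead from $0$ only to $v_j$. It can do so only if all of $B$ is true: the letter $s$ cannot cross a block of length three, and the vertex of a false gate meets only $f$-edges. Again $D$ holds at $0$ and the target fails.

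In both cases the target depends only on $C$, the example depends only on $\xi$, and the label is $C(\xi)$. ■

## 4 LEARNING WITHOUT NUMBER RESTRICTIONS

In Theorem 1(b), number restrictions store the values of gates. We now identify what remains without them.

We will twice use the following translation of conjunctions into set inclusions. Let $c(t,e)$ be conjunctions of literals, for $1\le t\le T$ and $1\le e\le W$, and let $\xi$ be an input. Let $U$ be the set of pairs $(t,\lambda)$ with $\lambda$ a literal, numbered $1,\dots,K$. Put

$$X_t=U\setminus\{(t,\lambda):\lambda\text{ is false on }\xi\},\qquad Y_e=\{(t',\lambda):\lambda\text{ occurs in }c(t',e)\}.$$

The sets $X_t$ depend only on the input, and the sets $Y_e$ only on the conjunctions. Moreover,

$$Y_e\subseteq X_t\iff c(t,e)\text{ is true on }\xi.\tag{1}$$

### 4.1 HIERARCHIES

**Theorem 2** *If $R$ is nontrivial and has no inverse axiom, then $\mathcal{FL}_0(R)$ and AND-OR-AND circuits reduce to each other.*

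**Proof:** Write a circuit as $\bigwedge_e\bigvee_t c(t,e)$. For $S\subseteq U$, let $\sigma(S)=z_1f\cdots z_Kf$, where $f$ is free and $z_k$ is $h$ if $k\in S$ and $\ell$ otherwise. By Lemma 2, $\sigma(X)\rightsquigarrow\sigma(Y)$ iff $Y\subseteq X$.

Take as target the conjunction of the chains $\forall\sigma(Y_e).p$, and as example the conjunction of the chains $\forall\sigma(X_t).p$. By Lemma 1 and (1), the label is the value of the circuit.

Conversely, encode an example as a table with $n_e$ rows, each blank or holding one factor. Fixed-width fields give the factor's length, primitive and letters. With each letter $b$, store the truth values of $a\le b$ and $a^-\le b$ for all roles $a$ of $R$. For a fixed target factor $\forall w.p$, each of the following is then a conjunction of literals:

- row $j$ has primitive $p$ and a given length;
- letter $t$ of row $j$ may cross a given edge of $w$ in a given direction.

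Without inverse axioms, all steps go forward. So "row $j$ has primitive $p$ and folds onto $w$" is a single conjunction. By Lemma 1, the label is an AND over target factors of an OR over rows of these conjunctions. ■

### 4.2 INVERSES

A *grid program* is a rectangular grid whose edges point east or north. Each edge is labeled by a conjunction of literals, possibly empty or contradictory. The program accepts an input if the true edges contain a path from the southwest corner to the northeast corner. This is the branching-program form of layered grid reachability [Allender *et al.*, 2009].

Grid programs are closed under AND, by joining two grids corner to corner. They are also closed under OR. Place one grid in the northwest and the other in the southeast of a larger grid, connect their starts and ends along the boundary by true edges, and make all other new edges false. In both constructions side lengths add, up to a constant. Hence every Boolean formula has a grid program of polynomial size.

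**Theorem 3** *Let $R_{\rm inv}$ declare one inverse pair $r,\bar r$. Grid programs reduce to $\mathcal{FL}_0(R_{\rm inv})$, with targets and examples that are chains over $r,\bar r$ and one primitive. These chains are therefore not pac-predictable if factoring Blum integers is hard. Conversely, $\mathcal{FL}_0(R)$ reduces to grid programs for every $R$.*

**Proof:** We first restate a grid program as a walk on a line. Let its vertices be $(i,j)$ with $0\le i\le E$ and $0\le j\le N$. Regard $(i,j)$ as position $N+i-j$ at time $N+i+j$. Add $N$ unconditional steps to the right before the program, and $N$ more after it.

An accepting path is now a walk on $\{0,\dots,W\}$ from $0$ to $W=N+E$, in $T=3N+E$ steps. By parity, step $t$ can cross the edge between $e-1$ and $e$ in only one direction. Let $c(t,e)$ be the condition on that move, or a contradiction if the program has no such move. By (1), the program accepts iff some such walk crosses edge $e$ at step $t$ only when $Y_e\subseteq X_t$.

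Next we encode sets as words. The *height* of a vertex of a word is the number of letters $r$ before it minus the number of letters $\bar r$. In any walk, $r$ goes up one level and $\bar r$ goes down one. A *climb* of height $L$ is a word that ends at height $L$ and whose interior vertices have heights strictly between $0$ and $L$.

For $S\subseteq U$, let $\pi(S)=r\,z_1\cdots z_K\,r$, where $z_k$ is $r\bar rr$ if $k\in S$ and $r$ otherwise. This is a climb of height $L=K+2$. We claim that

$$\pi(X)\rightsquigarrow\pi(Y)\iff Y\subseteq X.\tag{2}$$

If $Y\subseteq X$, use $r\bar rr\rightsquigarrow r$. If $k\in Y\setminus X$, then $\pi(X)$ rises from height $k-1$ to height $k+2$ in three steps, whereas in $\pi(Y)$ these heights are at least five edges apart.

Write $\bar x$ for the word $x$ reversed, with each letter replaced by its inverse. Form the alternating products

$$u=\pi(X_1)\,\overline{\pi(X_2)}\,\pi(X_3)\cdots,\qquad w=\pi(Y_1)\,\overline{\pi(Y_2)}\,\pi(Y_3)\cdots,$$

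with $T$ and $W$ pieces respectively. In each word, the ends of the pieces are exactly the vertices of height $0$ or $L$. So in a walk of $u$ on $w$, each piece of $u$ stays within one piece of $w$ and crosses it. By (2), applied to the reversed walk when $t$ is even, piece $t$ can cross an adjacent piece $e$ iff $Y_e\subseteq X_t$. Therefore $\forall w.p$ subsumes $\forall u.p$ iff the program accepts.

For the converse, use the table from the proof of Theorem 2. Fix a target factor $\forall w.p$, a row, and a length $T$ with $|w|\le T\le n_e$ and $T\equiv|w|\pmod 2$. Walks of length $T$ across $w$ are paths in a grid with sides $(T+|w|)/2$ and $(T-|w|)/2$, where east means forward and north means backward. Label each edge with the condition for its step, and make steps that leave $w$ false. Closure under AND and OR then expresses the criterion of Lemma 1 in polynomial size. ■

The construction also applies when examples are individuals in finite databases.

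**Corollary 1** *Consider the queries "some $u$-path leads from this individual to an element of $p$," where $u$ ranges over words in one role and its inverse. If factoring Blum integers is hard, they are not pac-predictable, even when every database is a single oriented path.*

**Proof:** Let $U$ consist instead of the pairs $(e,\lambda)$. Put $Y_e=\{(e,\lambda):\lambda\text{ is false on }\xi\}$, and let $X_t$ omit exactly the pairs $(e,\lambda)$ with $\lambda$ in $c(t,e)$. Equation (1) still holds, but now $u$ depends only on the program and $w$ only on the input. Use the path of $w$ as the database, with $p$ true only at its last vertex, and ask the query at vertex $0$. ■

## 5 LEARNING DESCRIPTIONS OF BOUNDED DEPTH

Descriptions met in practice are often shallow, so it is natural to ask how the cost of learning grows with depth. Call $R$ *rooted* if its roles fall into *families* of the following two kinds, with no other axioms.

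- A *one-way* family is a set $F$ of roles, partially ordered by inclusion axioms, with a greatest element.
- A *two-way* family is such a set $F$ together with a new role $\bar a$, declared inverse to $a$, for each $a\in F$. It has $2|F|$ roles.

Each free role counts as a one-way family. Let $\beta$ be the number of roles in the largest family. For example, every forest-shaped hierarchy is rooted, and any nonempty collection of unrelated inverse pairs has $\beta=2$.

**Theorem 4** *Let $R$ be rooted, and consider $\mathcal{FL}_0(R)$ targets of depth at most $d$. The depth of examples is unrestricted.*

*(a) These targets can be learned in time $\beta^d\,\mathrm{poly}(n_t,n_e,1/\epsilon,1/\delta)$ from polynomially many examples. The hypothesis is an $\mathcal{FL}_0$ description or NOTHING.*

*(b) Under randomized SETH, $\beta$ cannot be replaced by any constant $\gamma$ with $1\le\gamma<\beta$. This holds even if the target is a chain and the hypothesis may be any C-CLASSIC($R$) description.*

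### 5.1 THE UPPER BOUND

**Proof of (a):** The main step is to show that a word, however long, has at most $\beta^d$ images of length at most $d$. We do this by showing that all its images arise from walks on one path.

The *top* roles are the greatest elements of the sets $F$ and their declared inverses. Every role lies below exactly one top role. Let $\mathrm{top}(u)$ be the word obtained by replacing each letter of $u$ with that role. If $u\rightsquigarrow w$, the same walk shows that $\mathrm{top}(u)\rightsquigarrow\mathrm{top}(w)$.

A walk is *exact* if each forward step reads the label of its edge and each backward step reads the inverse of that label. All walks of top words on top words are exact. A *crimp* replaces a subword $x\bar xx$ by $x$, where $x$ is a nonempty word of two-way roles. A word folds onto the result of any crimp.

**Lemma 4**

*(i) If $u$ folds onto $w\ne u$ by an exact walk, then so does the result of some crimp of $u$.*

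*(ii) Every top word $u$ folds onto exactly one top word $\rho(u)$ that admits no crimp.*

**Proof:** (i) Divide the walk into maximal runs in one direction. The first and last go forward, and there are at least three. Since the walk stays on the path, the first run is at least as long as the second, and the last is at least as long as its predecessor. So a shortest interior run is no longer than either neighbor. Around that run, the walk reads $x\bar xx$ over a single stretch of $w$. Delete two of the three traversals.

(ii) By (i), folding between top words is the same as repeated crimping. Existence follows. For uniqueness, we use induction on $|u|$. For shorter words, $\rho$ is well defined and unchanged by folding onto a top word. It suffices to show that the results $u_1,u_2$ of any two crimps of $u$ satisfy $\rho(u_1)=\rho(u_2)$.

Say that a position has *radius* $k$ if the $k$ letters after it form the inverse of the word of $k$ letters before it. The *creases* of $x\bar xx$ are the two positions between its three parts, and its *size* is $|x|$. Two positions at distance $k$ are the creases of a crimp iff both have radius $k$. The crimp amounts to deleting the $2k$ letters centered on either crease.

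We use a second induction on the sum of the two sizes. Write $u=\alpha y\bar yy\omega$ and $u_1=\alpha y\omega$. Let the other crimp be $x\bar xx$, with $|x|\le|y|$. One of three cases applies.

1. *Neither crease of $y\bar yy$ lies strictly inside $x\bar xx$.* Then $x\bar xx$ lies within $\alpha y$, within $\bar y$, or within $y\omega$. If it turns $\bar y$ into $\bar z$, both $u_1$ and $u_2$ fold onto $\alpha z\omega$. If it turns $\alpha y$ into $v$, then $y$ labels a walk on $v$ that ends at the last vertex. So $\bar yy$ labels a closed walk there, and both $u_1$ and $u_2=v\bar yy\omega$ fold onto $v\omega$. The third possibility is symmetric.

2. *The crimps share a crease.* By symmetry, let it be the first crease of $y\bar yy$. Write $y=y'z$ with $|z|=|x|$. Then $u_2=\alpha y'\overline{y'}y'z\omega$, which folds onto $u_1$.

3. *A crease of $y\bar yy$ lies strictly inside $x\bar xx$ and is not one of its creases.* It is then at some distance $k$ from a crease of $x\bar xx$, with $0<k<|x|$. Both positions have radius $k$, so they define a third, smaller crimp, with result $u_3$. The second induction gives $\rho(u_1)=\rho(u_3)=\rho(u_2)$. ■

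**Lemma 5** *Given $u$ and $d$, one can list in time $\beta^d\,\mathrm{poly}(|u|,d)$ at most $\beta^d$ words that include every image of $u$ of length at most $d$.*

**Proof:** Compute $\rho=\rho(\mathrm{top}(u))$ by crimping. If $u\rightsquigarrow w$, Lemma 4 gives $\mathrm{top}(w)\rightsquigarrow\rho$. Thus $w$ is spelled by a *decorated walk*: a walk across $\rho$, together with a choice at each step of a role below the top role read.

Write $\rho=\rho_0a_1\rho_1\cdots a_k\rho_k$, where the $a_i$ are its one-way letters. Each $a_i$ is crossed once and offers at most $\beta$ choices. Each step within a $\rho_i$ offers at most $\beta/2$ choices. Hence

$$\sum_{\text{decorated walks }\tau}\beta^{-|\tau|}\ \le\ \prod_{i=0}^k\ \sum_{\text{walks }\tau\text{ across }\rho_i}2^{-|\tau|}.$$

For a path with $L$ edges, half of the inner sum is the probability that a simple random walk from $0$ reaches $L+1$ before $-1$. That probability is $1/(L+2)$, so every inner sum is at most $1$. There are therefore at most $\beta^d$ decorated walks of length at most $d$.

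List them by depth-first search, abandoning a branch when its length plus its distance from the end exceeds $d$. Every surviving branch can be completed, which gives the time bound. ■

We may assume $d\le n_t$. The learner applies the covering method of Haussler [1988].

1. Draw $\lceil\epsilon^{-1}\ln(2/\delta)\rceil$ examples. If none is positive, return NOTHING.
2. Apply Lemma 5 to each factor of one positive example. This gives a set $Q$ of at most $n_e\beta^d$ chains. By Lemma 1, it contains every chain of the target.
3. Draw $m$ fresh examples. Discard each chain in $Q$ that fails to subsume a positive one.
4. Repeatedly choose the chain that rejects the most remaining negative examples, until none remain. Return the conjunction of the chosen chains.

Step 1 returns a hypothesis of error greater than $\epsilon$ with probability at most $\delta/2$. The target's chains, at most $n_t$ in number, survive Step 3 and reject all negative examples. So Step 4 chooses at most $k=\lceil n_t\ln m\rceil+1$ chains.

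The probability that some conjunction of at most $k$ chains from $Q$ is consistent with the fresh sample but has error greater than $\epsilon$ is at most $(n_e\beta^d+1)^ke^{-\epsilon m}$. A polynomial $m$ makes this at most $\delta/2$. Each candidate chain requires polynomial work, which proves (a). ■

### 5.2 THE LOWER BOUND

**Proof of (b):** We construct codes that carry almost $\log_2\beta$ bits per letter. For inverse roles, this requires one word that folds onto nearly as many words as Lemma 5 allows.

**Lemma 6** *Any finite set of climbs of the same height $L\ge2$ consists of images of one climb.*

**Proof:** By transitivity, it suffices to treat two climbs. Form a graph whose nodes are the pairs of vertices of equal height, one from each climb. Join two pairs if they are adjacent in both coordinates.

An interior vertex of a climb has two higher neighbors, two lower neighbors, or one of each. So a pair of interior vertices has degree $0$, $2$ or $4$. The only other nodes are the pair of starts and the pair of ends, and each has degree $1$. Since every component has an even number of nodes of odd degree, these two are connected. A simple path between them spells a climb that folds onto both. ■

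We claim that, for arbitrarily large $b$, some word has $\beta^b2^{-o(b)}$ images of length $b$. If a largest family is one-way with top role $r$, take $r^b$.

Otherwise, let $r,\bar r$ be the top roles of a largest family. Consider the words

$$r^{k+1}z_1\cdots z_k\,r^{k+1},$$

in which each $z_i$ has $k$ letters $r$ and $k$ letters $\bar r$. They are climbs of height $2k+2$ and length $b=2k^2+2k+2$. There are $\binom{2k}{k}^k=2^{b-o(b)}$ of them, and by Lemma 6 they are images of one word. Each letter can also be replaced by any of the $\beta/2$ roles below it. This proves the claim.

Group these images by the number of occurrences of each role. The largest group contains at least a fraction $(b+1)^{-\beta}$ of them. No word in a group folds onto another. Indeed, a fold between words of equal length uses only forward steps, so it can only lower letters in the partial order. Equal letter counts then force the words to be equal.

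Round the size of the largest group down to a power of two. This gives a code with $q=b\log_2\beta-o(b)$. Fix $b$ so large that

$$c=\frac{(b+1)\log_2\gamma}{q}<1.$$

Now apply a learner with base $\gamma$ to the examples of Lemma 3, as in the proof of Theorem 1(a). It decides satisfiability in randomized time

$$\gamma^{(b+1)\lceil n/q\rceil}\,\mathrm{poly}(|\varphi|)\le 2^{cn}\,\mathrm{poly}(|\varphi|),$$

contradicting randomized SETH. ■

## 6 LEARNING WITH QUERIES

A *membership query* asks whether the target subsumes a description chosen by the learner. The pruning approach of Frazier and Pitt [1996], combined with Lemma 4(i), shows that such queries remove the exponential cost.

**Theorem 5** *For rooted $R$, an $\mathcal{FL}_0(R)$ target can be identified up to equivalence in polynomial time from one positive example and membership queries.*

**Proof:** A *child* of a chain is obtained by one crimp, or by replacing one letter with a strictly smaller role. A chain has polynomially many children. If $u\rightsquigarrow w\ne u$, then some child of $u$ folds onto $w$. For an exact walk this is Lemma 4(i). Otherwise, some letter can be lowered to the role that it actually crosses.

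Maintain a set $S$ of chains whose conjunction is positive, starting with the factors of the example. Initially and after each change, use queries to delete chains for as long as $S$ stays positive. Each remaining chain is then the only one that implies some target factor, so $|S|\le n_t$.

The *rank* of a chain is the sum, over its letters, of the number of roles at or below that letter. Ranks start at most $\beta n_e$, and children have smaller rank. In each round, take an unmarked chain of greatest rank and ask whether $S$ stays positive when it is replaced by its children. If so, make the replacement. If not, it implies a target factor that none of its children implies. It must then equal that factor, and we mark it.

At most $n_t$ rounds are spent on each rank. At the end, $S$ is positive and consists of target factors, so it is equivalent to the target. ■

## 7 CONCLUDING REMARKS

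The independence of roles is essential to the learnability of C-CLASSIC. If one-way functions exist, every nontrivial role box makes the language unpredictable. If factoring Blum integers is hard, one inverse pair does so even for a language with no constructor but ALL. For AND/ALL descriptions under a rooted role box, each level of nesting costs a factor equal to the size of the largest role family, and under randomized SETH this factor is optimal for learners that output descriptions.

Two questions remain open. Our $\beta^d$ algorithm does not handle number restrictions, and the proof of Theorem 1(b) shows that these interact with role axioms in a new way. Also, our lower bound on the base requires the hypothesis to be a single description. We do not know whether disjunctions of descriptions, the second hypothesis language studied by Cohen and Hirsh, permit a smaller base.
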